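\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithms}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\Oh}{\widehat\Omega}
\newcommand{\TT}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Vi}{V^{\mathrm{int}}}
\newcommand{\Vs}{V^{\mathrm{str}}}

\title{\textbf{Multigrid solvers for isogeometric discretizations of the biharmonic problem without essential boundary conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
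The bilinear form $\beta(u,v)+(\Delta u,\Delta v)$ of the second biharmonic problem is coercive in $H^2$ only because of the Dirichlet condition. If this condition is dropped, or replaced by a penalty with a fixed weight $\sigma$, the harmonic functions form a large near-kernel, and the standard V-cycle degenerates at an algebraic rate. We construct a multilevel preconditioner whose condition number is bounded independently of the grid size $h$, the spline degree $p\ge2$, the parameters $\beta,\sigma\ge0$ and the weight $\varepsilon^2\in[0,1]$ of an optional $H^2$-regularization. We assume a single smoothly parameterized patch in two or three dimensions, quasi uniform grids, and $\beta+\sigma+\varepsilon^2\ge h^{2m}$ for a fixed $m\le p-1$. The cost of applying the preconditioner is linear in the number of unknowns. With additional logarithmic factors in the cost, the result extends to the ill-posed problem of unique continuation from interior data, uniformly for $h^m\le\varepsilon\le1$.
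\end{abstract}

\section{Introduction}

This paper is about fast solvers in Isogeometric Analysis (IgA) for a fourth order problem that fails to be elliptic at the boundary. For a bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, parameters $\beta,\sigma\ge0$ and a source $f$, the model problem reads
\begin{equation}\label{eq:strong}
\begin{aligned}
\beta u+\Delta^2u&=f&&\text{in }\Omega,\\
\Delta u&=0&&\text{on }\partial\Omega,\\
\partial_n\Delta u&=\sigma u&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Both boundary conditions are natural for the energy $\|\Delta u\|^2_{L^2(\Omega)}+\beta\|u\|^2_{L^2(\Omega)}+\sigma\|u\|^2_{L^2(\partial\Omega)}$. The limit $\sigma=\infty$ is the \emph{second biharmonic problem}. It arises in the preconditioning of optimal control problems when the boundary values of the state are known, cf.~\cite{MNN,ST21}. If the boundary values are controlled as well, or are unknown, then $\sigma$ is finite or zero. The same energy defines least squares methods with a boundary penalty \cite{BS}, including the usual loss function of physics-informed learning \cite{DeRyck}. With $\sigma=0$, a mass term on a subdomain and a small regularization, one arrives at the quasi-reversibility method for unique continuation \cite{LL,DMS}.

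For $\sigma=\infty$, Sogn and Takacs \cite{ST21} have shown that the V-cycle with the subspace corrected mass smoother of \cite{HT} converges robustly in $\beta$ and in the spline degree $p$, with a bound that is logarithmic in the grid size $h$. Multigrid methods for the clamped problem can be found in \cite{ST19,Riva,Witte}. These methods address problems that are coercive in $H^2$. The analysis in \cite{ST21} needs no elliptic regularity of the fourth order operator, but it does need the inequality $\|u\|_{H^2}\le c\|\Delta u\|_{L^2}$.

For finite $\sigma$, there is no such coercivity. The boundary conditions in~\eqref{eq:strong} violate the complementing condition, cf.~\cite{GGS}, and oscillating harmonic functions have small energy and large $H^2$-norm. The theory for nearly singular problems \cite{Schoeberl,LWXZ} asks for smoothers that resolve the kernel locally, but a harmonic function cannot have local support. Moreover, the spline space contains hardly any harmonic functions. It only contains approximations of them, whose energy depends on the finest grid, so they are not represented well on coarser grids. We are not aware of an earlier uniformly convergent solver of linear complexity for this situation.

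We construct such a solver, also allowing a term $\varepsilon^2\|u\|_{H^2}^2$ with $0\le\varepsilon\le1$. Let $\Omega$ be a smooth image of the unit cube, let the grids be quasi uniform, and let $\beta+\sigma+\varepsilon^2\ge h^{2m}$ for a fixed $m\le p-1$. Our main result, Theorem~\ref{thm:main}, is a bound for the condition number that is independent of $h$, $p$, $\beta$, $\sigma$ and $\varepsilon$. For $N$ unknowns and bounded degrees, setup and application of the preconditioner cost $O(N)$ operations. For arbitrary degrees, an application costs $O(pN+p^{2d}N^{9/10})$. The setup then costs $O(p^7N)$ for $d=2$ and $O(p^9N^{1+\theta})$ for $d=3$, with any fixed $\theta>0$. In contrast, for cubic splines, $\beta=1$ and $\sigma=\varepsilon=0$, the V-cycle with a symmetric Gauss-Seidel smoother has a contraction number of at least $1-ch^2$.

The construction has three ingredients. The first is a discrete regularity estimate: the Laplacian of a spline controls the jumps of its $p$-th derivatives, and thereby a weak norm of order $p+1$, without any boundary condition. As a result, an almost harmonic spline with frequency $k$ and unit $L^2$-norm has an energy of order
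\[
\beta+\sigma k+\varepsilon^2k^4+h^{2p-2}k^{2p+2}.
\]
The last term has no continuous counterpart, and it has to be built into the preconditioner. The second ingredient generates these splines at linear cost. We run a full multigrid method on a larger, periodic domain, with sources outside of $\Omega$. The third ingredient removes the dependence on the degree. For large $p$, the last term matters only for frequencies so high that the corresponding functions are confined to a thin boundary strip, where a direct solver is affordable.

Several of the underlying ideas are known. Penalties on derivative jumps are used deliberately as a regularization in stabilized finite element methods \cite{BHL}; here, such a penalty turns out to be implicit in the energy. Exterior sources are the basis of the method of fundamental solutions \cite{FK}. A separate treatment of the harmonic functions in biharmonic solvers goes back to \cite{GP}. Our correction for the near-kernel plays the role of the potential space in \cite{HX}. The combination of a mass smoother with a boundary correction is due to \cite{HTZ,HT}. The present paper is theoretical. We have not optimized the constants, which are large in the degree-robust variant, and we report no experiments.

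Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:solver} defines the preconditioner. The discrete regularity estimate and the error estimates are proved in Section~\ref{sec:approx}, and the condition number bounds in Section~\ref{sec:conv}. Section~\ref{sec:further} deals with the standard V-cycle and with unique continuation.

\section{Model problem and its discretization}\label{sec:model}

\subsection{The biharmonic model problem}

Let $\Oh=(0,1)^d$ and let $\mathbf G$ be a $C^\infty$-diffeomorphism from the closure of $\Oh$ onto the closure of $\Omega$. We identify functions on $\Omega$ with their pull-backs to $\Oh$. The symbol $\Delta$ and the word harmonic always refer to the physical coordinates, while $\partial_i$ refers to the parameter domain. The Sobolev norms on the two domains are equivalent. We write $\|\cdot\|_s$ for the $H^s$-norm and $\|\cdot\|_\partial$ for the $L^2$-norm on the boundary. For $\beta,\sigma\in[0,\infty)$ and $\varepsilon\in[0,1]$, we define on $H^2(\Omega)$
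\[
a(u,v):=(\Delta u,\Delta v)_{L^2(\Omega)}+\beta(u,v)_{L^2(\Omega)}+\sigma(u,v)_{L^2(\partial\Omega)}+\varepsilon^2(u,v)_{H^2(\Omega)}
\]
and $\|u\|_a:=a(u,u)^{1/2}$.

\begin{notation}\label{not:c}
We write $x\lesssim y$ if $x\le cy$ with a constant that depends only on $d$, $\mathbf G$ and the numbers $c_u$, $m$ and $\theta$ introduced below. In particular, $c$ does not depend on $h$, $p$, $\beta$, $\sigma$ or $\varepsilon$. We write $x\eqsim y$ if $x\lesssim y\lesssim x$.
\end{notation}

We use two classical results. First, since $\Omega$ is a Lipschitz domain,
\begin{equation}\label{eq:JK}
\|v\|_{1/2}\eqsim\|v\|_\partial\qquad\text{for all harmonic }v\in H^1(\Omega),
\end{equation}
see \cite{Dahlberg} and \cite[Sections 4 and 5]{JK}. Second, the Dirichlet problem for $\Delta$ is $H^2$-regular, since its pull-back is a problem with smooth coefficients on a convex domain \cite[Theorem 3.2.1.2]{Grisvard}. For $u\in H^2(\Omega)$, let $u_D\in H^1_0(\Omega)$ solve $\Delta u_D=\Delta u$, and let $u_H:=u-u_D$. Then $u_H$ is harmonic, $\|u_D\|_2\lesssim\|\Delta u\|_0$ and $\|u_H\|_{1/2}\lesssim\|u\|_\partial$. In particular,
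\begin{equation}\label{eq:split}
\|u_D\|_2^2+\sigma\|u_H\|_{1/2}^2\lesssim\|u\|_a^2 .
\end{equation}

\subsection{Discretization}

In each direction, we take nested grids on $(0,1)$ for the levels $\ell=0,1,2,\ldots$, such that all intervals on level $\ell$ have lengths in $[h_\ell/c_u,c_uh_\ell]$, where $h_\ell:=2^{-\ell}$. Every quasi uniform grid is part of such a hierarchy. The problem is posed on level $L$, and $h:=h_L$. The levels beyond $L$ occur only in the analysis.

Let $V^p_\ell$ be the space of tensor product splines of degree $p\ge2$ and smoothness $C^{p-1}$ on level $\ell$, with no boundary conditions. We use the B-spline basis for open knot vectors, and we set $V^p:=V^p_L$ and $N:=\dim V^p$. Our aim is to precondition the matrix $\Aa_p$ that represents $a(\cdot,\cdot)$ on $V^p$. We assume throughout that
\begin{equation}\label{eq:ass}
\beta+\sigma+\varepsilon^2\ge h^{2m}\qquad\text{for a fixed integer }m\text{ with }0\le m\le p-1 .
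\end{equation}
One of the three summands is then at least $h^{2m}/3$. Since $\|u\|_0\lesssim\|\Delta u\|_0+\|u\|_\partial$, we obtain
\begin{equation}\label{eq:L2}
\|u\|_0\lesssim h^{-m}\|u\|_a\qquad\forall\,u\in H^2(\Omega).
\end{equation}
We fix $\theta\in(0,1/3]$ and define an auxiliary degree by
\[
q:=\min\{p,q_*\},\qquad q_*:=\lceil 2(m+2)/\theta\rceil .
\]
We have $2\le q\le q_*$ and $m\le q-1$. So, constants that depend on $q$ are admissible in the sense of Notation~\ref{not:c}. On $H^2(\Omega)$, we introduce
\[
\|u\|_*:=\|u\|_2+h^{-2}\|u\|_0,\qquad
K(u):=\inf_{v\in H^{q+1}}\big(\|u-v\|_2+h^{q-1}\|v\|_{q+1}\big).
\]
The trace inequality $h_\ell\|u\|_\partial^2\lesssim\|u\|_0^2+h_\ell^2\|u\|_1^2$ yields
\begin{equation}\label{eq:star}
h^{-3}\|u\|_\partial^2\lesssim\|u\|_*^2,\qquad
\|u\|_a^2\lesssim(1+\beta h^4+\sigma h^3)\|u\|_*^2 .
\end{equation}

For the degree $q$, we freely use the $L^2$-stability of the B-spline basis and the standard inverse and approximation estimates. Let $\Lambda_\ell$ be the $L^2$-orthogonal projector onto $V^q_\ell$, and $\Lambda_{-1}:=0$. Then
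\begin{equation}\label{eq:LamK}
\|u-\Lambda_Lu\|_*\lesssim K(u).
\end{equation}
We also have the multilevel norm equivalence $\|u\|_s^2\eqsim\sum_\ell h_\ell^{-2s}\|(\Lambda_\ell-\Lambda_{\ell-1})u\|_0^2$ for $0\le s<q+\frac12$, see \cite{Oswald,Dahmen}. It implies, for $u\in H^2(\Omega)$ and $s_\ell\in V^q_\ell$,
\begin{equation}\label{eq:ml}
\sum_{\ell}h_\ell^{-4}\big(\|u-\Lambda_\ell u\|_0^2+h_\ell^2\|u-\Lambda_\ell u\|_1^2\big)\lesssim\|u\|_2^2,
\qquad
\Big\|\sum_\ell s_\ell\Big\|_2^2\lesssim\sum_\ell h_\ell^{-4}\|s_\ell\|_0^2 .
\end{equation}
Finally, for $s\in V^q_\ell$, let $s^\circ\in H^1_0(\Omega)$ be obtained by dropping all B-splines with nonzero trace. The stability of the B-spline bases on the faces gives
\begin{equation}\label{eq:drop}
\|s-s^\circ\|_0^2\lesssim h_\ell\|s\|_\partial^2 .
\end{equation}

\section{The multigrid solver}\label{sec:solver}

\subsection{Harmonic functions from exterior sources}

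We embed $\Oh$ into the torus $\TT:=(\mathbb R/2\mathbb Z)^d$ and extend the grids by reflection. For functions on $\TT$, the symbol $\|\cdot\|_s$ denotes the $H^s(\TT)$-norm. Let $\widetilde V_\ell$ be the periodic spline space of degree $q$ on level $\ell$, let $Q_\ell$ be the $L^2$-orthogonal projector onto it, and let $Q_{-1}:=0$. We abbreviate $f_\ell:=(Q_\ell-Q_{\ell-1})f$. Again by \cite{Oswald,Dahmen},
\begin{equation}\label{eq:mlT}
\|f\|_s^2\eqsim\sum_{\ell\ge0}h_\ell^{-2s}\|f_\ell\|_0^2\qquad\text{for }|s|\le q .
\end{equation}

On $\Oh$, we have $|\det\nabla\mathbf G|\,\Delta u=\operatorname{div}(\mathbf A\nabla u)$ with a smooth, symmetric and positive definite matrix $\mathbf A$. We extend $\mathbf A$ to $\TT$, keeping these properties. We also choose a smooth function $\gamma\ge0$, $\gamma\not\equiv0$, which vanishes on $\Oh$. Then
\[
\LL u:=-\operatorname{div}(\mathbf A\nabla u)+\gamma u
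\]
is symmetric, positive definite and an isomorphism $H^{s+2}(\TT)\to H^s(\TT)$ for every real $s$.

Next, we need a reflection operator that is also bounded in negative norms, cf.~\cite{LM}. Let $k:=q+2$, and let $c_1,\ldots,c_{2k}$ solve the Vandermonde system $\sum_jc_j(-j)^i=1$, $-k<i\le k$. We extend a univariate function $u$ beyond $0$ by
\[
u(-x):=\chi(x)\sum_{j=1}^{2k}c_j\,u(x/j),\qquad0<x<\tfrac12,
\]
and in the same way beyond $1$. Here, $\chi\in C^k$ is a piecewise polynomial that equals $1$ near $0$ and vanishes near $\frac12$ and beyond. Let $E$ be the tensor product of these operators, and let
\[
Zf:=f-E(f|_{\Oh}).
\]
The conditions with $i\le0$ show that $E:H^s(\Oh)\to H^s(\TT)$ is bounded for $0\le s\le k$. In one dimension, the adjoint of $I-Z$ maps $\varphi$ to a function supported in $[0,1]$ that equals $\varphi(y)+\sum_jjc_j\varphi(-jy)$ for small $y>0$. By the conditions with $i\ge1$, its derivatives of order less than $k$ vanish at $0$, and likewise at $1$. So, the adjoint is bounded on $H^s(\TT)$ for $0\le s\le k$, too. Hence $Z$ is bounded on $H^s(\TT)$ for $|s|\le q+2$. We define
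\[
\HH f:=(\LL^{-1}Zf)|_{\Oh}.
\]

\begin{lemma}\label{lem:H}
For $f\in L^2(\TT)$, the function $\HH f$ is harmonic and satisfies
\begin{equation}\label{eq:Ha}
\|\HH f\|_a^2\lesssim\beta\|f\|_{-2}^2+\sigma\|f\|_{-3/2}^2+\varepsilon^2\|f\|_0^2 .
\end{equation}
For $0\le s\le q+1$, we have $\|\HH f\|_s\lesssim\|f\|_{s-2}$ and $\|\LL Eu\|_{s-2}\lesssim\|u\|_s$. Moreover,
\begin{equation}\label{eq:rep}
\|u-\HH\LL Eu\|_2\lesssim\|\Delta u\|_0\qquad\forall\,u\in H^2(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
The source $Zf$ vanishes on $\Oh$, so $\HH f$ is harmonic. The Sobolev estimates follow from the mapping properties of $\LL$, $E$ and $Z$. Together with~\eqref{eq:JK}, they give~\eqref{eq:Ha}. With $g:=\LL Eu$, the function $u-\HH g$ is the restriction of $\LL^{-1}(g-Zg)=\LL^{-1}E(g|_{\Oh})$. Since $g|_{\Oh}=-|\det\nabla\mathbf G|\,\Delta u$, this shows~\eqref{eq:rep}.
\end{proof}

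The operator $\HH$ is approximated by a full multigrid method. The Galerkin problem for $\LL$ in $\widetilde V_\ell$ is a standard $H^2$-regular problem of second order. So, a fixed number of W-cycles with sufficiently many Richardson smoothing steps reduces the $L^2$-norm of the iteration error by the factor $2^{-q-2}$, at a cost of $O(\dim\widetilde V_\ell)$, see \cite[Chapters 6 and 7]{Hackbusch}.

\begin{algorithms}\label{alg:F}
For $f\in\widetilde V_L$, the spline $Ff\in V^q$ is computed as follows.
\begin{itemize}
\item Compute $Q_\ell f$ for $\ell=L-1,\ldots,0$.
\item Let $y_0\in\widetilde V_0$ be the Galerkin solution of $\LL y=ZQ_0f$.
\item For $\ell=1,\ldots,L$, apply the above W-cycles to the Galerkin problem for $\LL y=ZQ_\ell f$ in $\widetilde V_\ell$, starting from $y_{\ell-1}$. Call the result $y_\ell$.
\item Set $Ff:=y_L|_{\Oh}$.
\end{itemize}
\end{algorithms}
The mass matrices are Kronecker products of cyclic band matrices, and the Galerkin matrices of $Z$ have $O(1)$ entries per row. Therefore, the linear map $F$ and its transpose can be applied in $O(h^{-d})$ operations.

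\subsection{Abstract convergence framework}

We use the fictitious or auxiliary space lemma in the following form, see \cite{Nepom,Xu}.

\begin{theorem}\label{thm:abstract}
Let $\Aa$ represent an inner product $a(\cdot,\cdot)$ on a finite dimensional space $V$. Let $X_i$ be finite dimensional Hilbert spaces with Gram matrices $D_i$, and let $R_i:X_i\to V$ be linear. Assume the following.
\begin{itemize}
\item \emph{Boundedness.} $\|\sum_iR_ix_i\|_a^2\le C_1\sum_i\|x_i\|_{X_i}^2$ for all $x_i\in X_i$.
\item \emph{Stable decomposition.} Every $u\in V$ can be written as $u=\sum_iR_ix_i$ such that $\sum_i\|x_i\|_{X_i}^2\le C_2\|u\|_a^2$.
\end{itemize}
Then $B:=\sum_iR_iD_i^{-1}R_i^T$ satisfies $C_2^{-1}\Aa^{-1}\le B\le C_1\Aa^{-1}$.
\end{theorem}

\subsection{The preconditioner}

We first define a preconditioner for the degree $q$. A B-spline of $V^q_\ell$ with $\ell<L$ is called \emph{admissible} if $\beta h_\ell^4\le1$ and if, in addition, its trace vanishes or $\sigma h_\ell^3\le1$. All B-splines on level $L$ are admissible. For an admissible B-spline $\varphi$ on level $\ell$, let $\underline\varphi$ be its coefficient vector in $V^q$, and let
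\[
d_\varphi:=(h_\ell^{-4}+\beta)\|\varphi\|_0^2+\sigma\|\varphi\|_\partial^2 .
\]
The space of sources $\widetilde V_L$ is equipped with the norm
\begin{equation}\label{eq:w}
\|f\|_w^2:=\sum_{\ell=0}^Lw_\ell\|f_\ell\|_0^2,\qquad
w_\ell:=\beta h_\ell^4+\sigma h_\ell^3+\varepsilon^2+(h/h_\ell)^{2q-2}.
\end{equation}
The inverse of its Gram matrix is $C:=\sum_{\ell=0}^L(w_\ell^{-1}-w_{\ell+1}^{-1})I_\ell\widetilde M_\ell^{-1}I_\ell^T$, cf.~\cite{BPV}. Here, $\widetilde M_\ell$ is the mass matrix of $\widetilde V_\ell$, $I_\ell$ is the embedding into $\widetilde V_L$, and $w_{L+1}^{-1}:=0$. We set
\begin{equation}\label{eq:Bq}
B_q:=\sum_{\varphi\text{ admissible}}d_\varphi^{-1}\,\underline\varphi\,\underline\varphi^T+FCF^T .
\end{equation}
The first term is a multilevel diagonal scaling as in \cite{BPX}. The second term is the correction for the near-kernel. For $p\le q_*$, we have $q=p$, and $B_p=B_q$ is the final preconditioner.

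For $p>q_*$, we need three more components.
\begin{itemize}
\item \emph{Change of the degree.} For a univariate spline $s$ of degree $q$, let $\pi s$ be the spline of degree $p$ on the same grid that agrees with $s$ at $0$ and $1$ and minimizes $\|(s-\pi s)''\|_0$. Let $\Pi:=\pi\otimes\cdots\otimes\pi:V^q\to V^p$.
\item \emph{Interior space.} Let $\Vi\subset V^p$ be the tensor product of the spaces of splines whose derivatives of order less than $p$ vanish at $0$ and $1$. Let $M_{\mathrm{int}}$ be its mass matrix on $\Oh$.
\item \emph{Boundary strip.} Let $\Oh_t:=(t,1-t)^d$ and $W:=\max\{h^{1-\theta},c_*p^2h\}$, with $c_*$ from Lemma~\ref{lem:cut}. Let $\Vs:=\{v\in V^p:v=0\text{ on }\Oh_{4W}\}$, and let $\Aa_{\mathrm{str}}$ represent $a(\cdot,\cdot)$ on $\Vs$.
\end{itemize}
Both subspaces are spanned by B-splines. With the embeddings $P_{\mathrm{int}}$ and $P_{\mathrm{str}}$, we set
\begin{equation}\label{eq:Bp}
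B_p:=\Pi B_q\Pi^T+\frac{1}{\beta+h^{-4}}P_{\mathrm{int}}M_{\mathrm{int}}^{-1}P_{\mathrm{int}}^T+P_{\mathrm{str}}\Aa_{\mathrm{str}}^{-1}P_{\mathrm{str}}^T .
\end{equation}

\section{Approximation error estimates}\label{sec:approx}

\subsection{A discrete regularity estimate}

For $s\in V^q$, let
\[
J(s)^2:=h^{2q-3}\sum_{i=1}^d\sum_{e\perp x_i}\big\|[\partial_i^qs]\big\|_{L^2(e)}^2 ,
\]
where $e$ runs through the interior element faces orthogonal to the $x_i$-axis and $[\cdot]$ is the jump. The next lemma is our substitute for coercivity.

\begin{lemma}\label{lem:reg}
For all $s\in V^q$,
\[
J(s)+K(s)\lesssim\|\Delta s\|_0+h^{q-1}\|s\|_0\lesssim\|s\|_a .
\]
\end{lemma}
\begin{proof}
The second inequality follows from~\eqref{eq:L2} and $m\le q-1$. For the first, we may assume that $h$ is below a fixed threshold, since otherwise it follows from inverse inequalities.

\emph{Step 1.} Let $D$ be the union of the two elements adjacent to a face $e\perp x_i$. Write $\LL$ in non-divergence form, and let $\LL_D$ be obtained by replacing its coefficients by their Taylor polynomials of degree $q-1$ at a point of $e$. Then $\|(\LL-\LL_D)s\|_{L^2(D)}\lesssim h^q\|s\|_{H^2(D)}$. Every derivative of $s$ that has order less than $q$ in $x_i$ is continuous across $e$. Therefore,
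\[
[\partial_i^{q-2}\LL_Ds]=-\mathbf A^D_{ii}\,[\partial_i^qs]\qquad\text{on }e,
\]
where the Taylor polynomial $\mathbf A^D_{ii}$ is bounded away from zero for small $h$. On both elements, $\LL_Ds$ is a polynomial of bounded degree. The inverse inequality gives $h^{q-3/2}\|[\partial_i^qs]\|_{L^2(e)}\lesssim\|\LL_Ds\|_{L^2(D)}$. Summing the squares, we obtain
\begin{equation}\label{eq:J}
J(s)\lesssim\|\Delta s\|_0+h^q\|s\|_2 .
\end{equation}

\emph{Step 2.} We remove the jumps. Fix a function $\eta$ with support in $|x|<1/(2c_u)$ that equals $x_+^q/q!$ near $0$ and is smooth elsewhere. Let $s$ be a univariate spline with interior knots $t_k$, let $b_k:=[s^{(q)}](t_k)$, and let $|b|$ be the Euclidean norm of these jumps. The function
\[
\rho s:=s-\sum_kb_k\,h^q\,\eta\big((\cdot-t_k)/h\big)
\]
is smooth. The summands have disjoint supports, and $|b|\lesssim h^{-q-1/2}\|s\|_0$. Hence
\begin{equation}\label{eq:rho}
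\|s-\rho s\|_j\lesssim h^{q+1/2-j}|b|,\qquad\|\rho s\|_j\lesssim h^{-j}\|s\|_0\qquad(j=0,1,2),
\end{equation}
and $\|(\rho s)^{(q+1)}\|_0\lesssim h^{-1/2}|b|$.

For $s\in V^q$, let $v:=\rho_1\cdots\rho_ds$, where $\rho_i$ acts on the variable $x_i$. We have
\[
s-v=\sum_{i=1}^d\rho_1\cdots\rho_{i-1}(I-\rho_i)s .
\]
In the $i$-th term, we use the first estimate in~\eqref{eq:rho} for $x_i$, and the second estimate or the inverse inequality for the other variables. This gives $\|s-v\|_*\lesssim J(s)$. In the same way, $h^{q-1}\|\partial_i^{q+1}v\|_0\lesssim J(s)$ and $\|v\|_0\lesssim\|s\|_0$. On the cube, we have $\|v\|_{q+1}\lesssim\|v\|_0+\sum_i\|\partial_i^{q+1}v\|_0$, as one sees from the Fourier series of the tensor product extension $Ev$. Thus,
\begin{equation}\label{eq:KJ}
K(s)\lesssim J(s)+h^{q-1}\|s\|_0 .
\end{equation}

\emph{Step 3.} The definition of $K$ implies $h^q\|s\|_2\lesssim hK(s)$. We combine~\eqref{eq:J} and~\eqref{eq:KJ} and absorb this term for small $h$.
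\end{proof}

\subsection{The error of the full multigrid method}

\begin{lemma}\label{lem:F}
For all $f\in\widetilde V_L$, we have $\|Ff-\HH f\|_*+\|Ff\|_a\lesssim\|f\|_w$.
\end{lemma}
\begin{proof}
Let $v_\ell:=\LL^{-1}ZQ_\ell f$, and let $\bar y_\ell\in\widetilde V_\ell$ be its Galerkin approximation. By~\eqref{eq:mlT}, we have $\|v_\ell\|_{q+1}\lesssim\|f\|_{q-1}$. The Aubin-Nitsche estimate and~\eqref{eq:mlT} yield
\[
\|v_\ell-\bar y_\ell\|_0\lesssim h_\ell^{q+1}\|f\|_{q-1},\qquad
\|v_\ell-v_{\ell-1}\|_0\lesssim\|f_\ell\|_{-2}\lesssim h_\ell^{q+1}\|f\|_{q-1}.
\]
Since $\|y_\ell-\bar y_\ell\|_0\le2^{-q-2}\|y_{\ell-1}-\bar y_\ell\|_0$, the numbers $e_\ell:=h_\ell^{-q-1}\|y_\ell-v_\ell\|_0$ satisfy $e_0\le c\|f\|_{q-1}$ and $e_\ell\le\frac12e_{\ell-1}+c\|f\|_{q-1}$. So, $e_L\lesssim\|f\|_{q-1}$. Using the inverse inequality for $y_L-Q_Lv_L$ and the approximation estimate for $v_L-Q_Lv_L$, we arrive at
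\[
\|Ff-\HH f\|_*^2\lesssim h^{2q-2}\|f\|_{q-1}^2\eqsim\sum_{\ell=0}^L(h/h_\ell)^{2q-2}\|f_\ell\|_0^2\le\|f\|_w^2 .
\]
Because $(1+\beta h^4+\sigma h^3)(h/h_\ell)^{2q-2}\le w_\ell$, this and~\eqref{eq:star} also give $\|Ff-\HH f\|_a\lesssim\|f\|_w$. Finally, $\|\HH f\|_a\lesssim\|f\|_w$ by~\eqref{eq:Ha} and~\eqref{eq:mlT}.
\end{proof}

\subsection{Estimates for large spline degrees}

In this subsection, $p>q=q_*$. We use the following estimate from \cite{SMS}. On any grid with maximal interval length $\bar h$, the $L^2$-distance of $g\in H^r(0,1)$ from the splines of maximum smoothness of any degree $\ge r-1$ is at most $\bar h^r\|g^{(r)}\|_0$.

\begin{lemma}\label{lem:Pi}
For all $s\in V^q$, we have $\|s-\Pi s\|_*+\|\Pi s\|_a\lesssim\|s\|_a$.
\end{lemma}
\begin{proof}
Let $s$ be univariate and $e:=s-\pi s$. Then $e''$ is the error of the $L^2$-projection of $s''$ onto the splines of degree $p-2$. With the notation of the proof of Lemma~\ref{lem:reg},
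\[
\|e''\|_0\le\|(s-\rho s)''\|_0+(c_uh)^{q-1}\|(\rho s)^{(q+1)}\|_0\lesssim h^{q-3/2}|b| .
\]
Let $\psi''=e$ with $\psi(0)=\psi(1)=0$. Since $e$ vanishes at $0$ and $1$, we have $\|e\|_0^2=(e'',\psi)$. Subtracting the best approximation of degree $p-2$ from $\psi$ gives $\|e\|_0\le(c_uh)^2\|e''\|_0$. Also, $\|e'\|_0^2\le\|e\|_0\|e''\|_0$. So,~\eqref{eq:rho} holds with $\pi$ in place of $\rho$.

For $s\in V^q$, the same telescoping sum as before shows $\|s-\Pi s\|_*\lesssim J(s)\lesssim\|s\|_a$. This also bounds $\|\Delta\Pi s\|_0$ and $\varepsilon\|\Pi s\|_2$. Since $\pi$ is $L^2$-stable and preserves the end point values, we have $\|\Pi s\|_0\lesssim\|s\|_0$ and $\|\Pi s\|_\partial\lesssim\|s\|_\partial$. This bounds the remaining terms of $\|\Pi s\|_a$.
\end{proof}

The interior space satisfies a degree-robust inverse inequality, cf.~\cite{TT,ST21}. We recall the argument. For a univariate interior spline $s\ne0$, integration by parts shows that the ratios $\|s^{(j)}\|_0/\|s^{(j-1)}\|_0$ are nondecreasing for $j=1,\ldots,p$. The last one is at most $\sqrt{12}\,c_u/h$, because $s^{(p-1)}$ is piecewise linear. Hence
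\begin{equation}\label{eq:inv}
\|r\|_a^2\lesssim(\beta+h^{-4})\|r\|_0^2\qquad\forall\,r\in\Vi .
\end{equation}

We also need to cut off a spline without the exponential constants of the B-spline basis.

\begin{lemma}\label{lem:cut}
There is a constant $c_*$, depending only on $c_u$, with the following property. If $c_*p^2h\le W<1/8$, then there is a linear map $T:V^p\to\Vi$ such that
\[
Tz=z\ \text{ on }\Oh_{4W}\qquad\text{and}\qquad\|Tz\|_0\lesssim\|z\|_{L^2(\Oh_W)}\qquad\forall\,z\in V^p .
\]
\end{lemma}
\begin{proof}
By tensorization, it suffices to treat one variable. Let $\phi$ be a Gevrey cut-off function with support in $[2W,1-2W]$, with $\phi=1$ on $[3W,1-3W]$, and with $\|\phi^{(j)}\|_{L^\infty}\le(c_0/W)^j(j!)^2$ for all $j\ge0$. Here, $c_0$ is an absolute constant. For $0\le j\le p+1$, let $g_j$ be a $j$-fold primitive of $\phi^{(j)}z$. The Leibniz rule gives, in the sense of distributions,
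\[
\partial^{p+1}\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}g_j=\phi\,\partial^{p+1}z .
\]
The right-hand side is a combination of Dirac measures at the knots. So, the sum on the left is a spline of degree $p$.

We localize this sum by quasi-interpolants of de Boor-Fix type \cite{dBF}. The supports of the B-splines $\varphi_i$ have lengths at most $\lambda:=(p+1)c_uh$. Choose $x_i\in\operatorname{supp}\varphi_i$. For $1\le j\le p+1$, let $\Gamma_jg$ be the spline whose $i$-th coefficient is the $i$-th B-spline coefficient of the Taylor polynomial of degree $j-1$ of $g$ at $x_i$. We claim that
\begin{equation}\label{eq:qi}
|(g-\Gamma_jg)(x)|\le\frac{\lambda^{j-1}}{(j-1)!}\int_{|y-x|\le\lambda}|g^{(j)}(y)|\,dy .
\end{equation}
Since $\Gamma_j$ reproduces polynomials of degree less than $j$, we may assume $g(x)=\cdots=g^{(j-1)}(x)=0$. The Taylor polynomial at $x_i$ is then $\int_x^{x_i}(\cdot-y)^{j-1}g^{(j)}(y)\,dy/(j-1)!$. By Marsden's identity, the $i$-th coefficient of $(\cdot-y)^{j-1}$ is a mean of products of $j-1$ factors $t-y$ with knots $t\in\operatorname{supp}\varphi_i$. For $y\in\operatorname{supp}\varphi_i$, its modulus is at most $\lambda^{j-1}$. As the B-splines are a nonnegative partition of unity,~\eqref{eq:qi} follows.

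Now, define the spline
\[
Tz:=\phi z+\sum_{j=1}^{p+1}(-1)^j\binom{p+1}{j}(g_j-\Gamma_jg_j).
\]
Choose $c_*$ such that $\lambda\le W$ and $c_0(p+1)\lambda/W\le1/2$. By~\eqref{eq:qi}, $Tz$ vanishes outside of $(W,1-W)$ and equals $z$ on $(4W,1-4W)$. Using Young's inequality and $\binom{p+1}{j}\le(p+1)^j/j!$, we obtain
\[
\|Tz\|_0\le\Big(1+\sum_{j\ge1}2j\big(c_0(p+1)\lambda/W\big)^j\Big)\|z\|_{L^2(W,1-W)}\le5\|z\|_{L^2(W,1-W)}.\qedhere
\]
\end{proof}

\section{The smoothers and the overall convergence results}\label{sec:conv}

\subsection{Multilevel diagonal scaling}

The first term in~\eqref{eq:Bq} is a preconditioner for the stronger norm
\[
\|u\|_+^2:=\|u\|_2^2+\beta\|u\|_0^2+\sigma\|u\|_\partial^2\eqsim\|u\|_2^2+\|u\|_a^2 .
\]

\begin{lemma}\label{lem:bpx}
For $u\in V^q$, the minimum of $\sum_\varphi d_\varphi\alpha_\varphi^2$ over all representations $u=\sum_\varphi\alpha_\varphi\varphi$ by admissible B-splines is equivalent to $\|u\|_+^2$.
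\end{lemma}
\begin{proof}
Let $U_\ell$ be the span of the admissible B-splines on level $\ell$. These spaces are nested, and $U_L=V^q$. By the stability of the B-spline basis, the contribution of $u_\ell\in U_\ell$ to the sum is equivalent to $(h_\ell^{-4}+\beta)\|u_\ell\|_0^2+\sigma\|u_\ell\|_\partial^2$. For $\ell<L$, this is equivalent to $h_\ell^{-4}\|u_\ell\|_0^2$, because
\[
\beta^{1/2}\|u_\ell\|_0=(\beta h_\ell^4)^{1/2}h_\ell^{-2}\|u_\ell\|_0,\qquad
\sigma^{1/2}\|u_\ell\|_\partial\lesssim(\sigma h_\ell^3)^{1/2}h_\ell^{-2}\|u_\ell\|_0 ,
\]
and each left-hand side vanishes unless the factor in parentheses is at most $1$. These factors decay geometrically. So, the Cauchy-Schwarz inequality and~\eqref{eq:ml} give
\begin{equation}\label{eq:up}
\Big\|\sum_{\ell<L}u_\ell\Big\|_+^2\lesssim\sum_{\ell<L}h_\ell^{-4}\|u_\ell\|_0^2 .
\end{equation}
Adding the finest level shows that $\|u\|_+^2$ is bounded by a multiple of the minimum.

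Conversely, let $u_\ell$ be the difference of the $L^2$-projections of $u$ onto $U_\ell$ and $U_{\ell-1}$, where $U_{-1}:=\{0\}$. Then
\[
\sum_{\ell\le L}h_\ell^{-4}\|u_\ell\|_0^2\lesssim\|u\|_0^2+\sum_{\ell<L}h_\ell^{-4}\operatorname{dist}_{L^2}(u,U_\ell)^2 .
\]
The levels with $\beta h_\ell^4>1$ contribute at most a multiple of $\beta\|u\|_0^2$. On the other levels, we approximate $u$ by $\Lambda_\ell u$ if $\sigma h_\ell^3\le1$, and by $(\Lambda_\ell u)^\circ$ otherwise. By~\eqref{eq:drop} and the trace inequality,
\[
\|u-(\Lambda_\ell u)^\circ\|_0^2\lesssim\|u-\Lambda_\ell u\|_0^2+h_\ell^2\|u-\Lambda_\ell u\|_1^2+h_\ell\|u\|_\partial^2 .
\]
The sum of $h_\ell^{-3}$ over the levels with $\sigma h_\ell^3>1$ is at most $2\sigma$. With~\eqref{eq:ml}, we obtain $\sum_\ell h_\ell^{-4}\|u_\ell\|_0^2\lesssim\|u\|_+^2$. The remaining terms $\beta\|u_L\|_0^2+\sigma\|u_L\|_\partial^2$ are bounded using $u_L=u-\sum_{\ell<L}u_\ell$ and~\eqref{eq:up}.
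\end{proof}

\subsection{The correction for the near-kernel}

\begin{theorem}\label{thm:q}
Under the assumptions of Section~\ref{sec:model}, we have $B_q\eqsim\Aa_q^{-1}$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:abstract}. The boundedness follows from Lemmas~\ref{lem:bpx} and~\ref{lem:F}.

For the decomposition, let $u\in V^q$ and $g:=\LL Eu$. By Lemma~\ref{lem:H} and~\eqref{eq:mlT},
\begin{align*}
\sum_{\ell\ge0}(\beta h_\ell^4+\varepsilon^2)\|g_\ell\|_0^2&\lesssim\beta\|u\|_0^2+\varepsilon^2\|u\|_2^2,\\
\sum_{\ell\ge0}\min\{1,\sigma h_\ell^3\}\|g_\ell\|_0^2&\lesssim\|u_D\|_2^2+\sigma\|u_H\|_{1/2}^2,\\
\sum_{\ell\ge0}\min\{1,(h/h_\ell)^{2q-2}\}\|g_\ell\|_0^2&\lesssim K(u)^2 .
\end{align*}
For the second line, split $g=\LL Eu_D+\LL Eu_H$ and use~\eqref{eq:mlT} with $s=0$ and $s=-3/2$. For the third line, split $g=\LL E(u-v)+\LL Ev$, use $s=0$ and $s=q-1$, and take the infimum over $v$. By~\eqref{eq:split} and Lemma~\ref{lem:reg}, all three right-hand sides are bounded by multiples of $\|u\|_a^2$.

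Let $f\in\widetilde V_L$ be the sum of those $g_\ell$ for which $\ell\le L$ and $\sigma h_\ell^3\le1$. On these levels, the three weights add up to $w_\ell$. On every other level, one of the two minima equals $1$. Hence
\[
\|f\|_w+\|g-f\|_0\lesssim\|u\|_a .
\]
We write the remainder as
\[
u-Ff=(u-\HH g)+\HH(g-f)+(\HH f-Ff).
\]
Lemmas~\ref{lem:H} and~\ref{lem:F} give $\|u-Ff\|_2\lesssim\|u\|_a$. Lemma~\ref{lem:F} also gives $\|u-Ff\|_a\lesssim\|u\|_a$. So, $\|u-Ff\|_+\lesssim\|u\|_a$, and Lemma~\ref{lem:bpx} provides the required representation of the remainder.
\end{proof}

\subsection{Mass smoother with boundary strip, and the main result}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, let $\mathbf G$ be a smooth diffeomorphism and let the grids be quasi uniform, as in Section~\ref{sec:model}. Let $p\ge2$, $\beta,\sigma\ge0$ and $0\le\varepsilon\le1$ satisfy~\eqref{eq:ass}. Then
\[
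c^{-1}\Aa_p^{-1}\le B_p\le c\,\Aa_p^{-1},
\]
where $c$ depends only on $d$, $\mathbf G$, $c_u$, $m$ and $\theta$. Apart from the assembly of the sparse matrices, the numbers of arithmetic operations are as follows.
\begin{itemize}
\item If $p\le q_*$, setup and application of $B_p$ cost $O(N)$.
\item If $p>q_*$, an application costs $O(pN+p^{2d}N^{9/10})$. The setup costs $O(p^7N)$ for $d=2$ and $O(p^9N^{1+\theta})$ for $d=3$.
\end{itemize}
\end{theorem}
\begin{proof}
For $p\le q_*$, the estimate is Theorem~\ref{thm:q}. The cost is linear because all sums over the levels are evaluated recursively.

Let $p>q=q_*$. By Theorem~\ref{thm:q}, we may replace $B_q$ in~\eqref{eq:Bp} by $\Aa_q^{-1}$. The boundedness in Theorem~\ref{thm:abstract} then follows from Lemma~\ref{lem:Pi} and~\eqref{eq:inv}. If $W\ge1/8$, we have $\Vs=V^p$ and the decomposition is trivial. So, let $W<1/8$ and $u\in V^p$.

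\emph{Step 1: Removing a harmonic boundary layer.} Let $g:=\LL Eu$ and $\delta:=\min\{h^{1-\theta/2},\sigma^{-1/3}\}$. Split the Fourier series of $g$ as $g=g^\flat+g^\sharp$, where $g^\sharp$ contains the frequencies of modulus larger than $1/\delta$. Set
\[
v:=\HH g^\sharp,\qquad y:=u-v=(u-\HH g)+\HH g^\flat .
\]
By Lemma~\ref{lem:H}, $\sigma\delta^3\le1$ and~\eqref{eq:split},
\[
\|v\|_a^2\lesssim\beta\|u\|_0^2+\sigma\big(\|u_H\|_{1/2}^2+\delta^3\|u_D\|_2^2\big)+\varepsilon^2\|u\|_2^2\lesssim\|u\|_a^2 .
\]
If $\delta=h^{1-\theta/2}$, then~\eqref{eq:L2} and $\theta q/2\ge m+2$ give
\[
h^{q-1}\|\HH g^\flat\|_{q+1}\lesssim h^{q-1}\delta^{-q-1}\|g\|_{-2}\lesssim h^{\theta(q+1)/2-2-m}\|u\|_a\le\|u\|_a .
\]
If $\delta=\sigma^{-1/3}$, then $\|\HH g^\flat\|_2\lesssim\|u_D\|_2+\delta^{-3/2}\|u_H\|_{1/2}\lesssim\|u\|_a$. With~\eqref{eq:rep}, we obtain in both cases
\begin{equation}\label{eq:y}
\|y\|_a+K(y)\lesssim\|u\|_a .
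\end{equation}
Next, we show that $v$ is small in the interior. Let $\psi\in L^2(\Omega)$ be supported in $\mathbf G(\Oh_W)$. Let $\psi_W\in C_0^\infty(\Omega)$ be its convolution, in the physical coordinates, with a radial mollifier whose radius is a small fixed multiple of $W$. By the mean value property,
\[
|(v,\psi)_{L^2(\Omega)}|=|(v,\psi_W)_{L^2(\Omega)}|\lesssim\|\LL^{-1}Zg^\sharp\|_{-q}\|\psi_W\|_q\lesssim\|g^\sharp\|_{-q-2}\,W^{-q}\|\psi\|_0 .
\]
Since $\|g^\sharp\|_{-q-2}\lesssim\delta^q\|u\|_0$ and $\delta/W\le h^{\theta/2}$, it follows that
\begin{equation}\label{eq:vint}
\|v\|_{L^2(\Oh_W)}\lesssim h^{\theta q/2-m}\|u\|_a\le h^2\|u\|_a .
\end{equation}

\emph{Step 2: The component of degree $q$.} We construct $s\in V^q$ with
\begin{equation}\label{eq:s}
\|s\|_a+h^{-2}\|y-s\|_0\lesssim\|u\|_a .
\end{equation}
If $\beta h^4>1$, then $s:=0$ works by~\eqref{eq:y}. If $\beta h^4\le1$ and $\sigma h^3\le1$, then $s:=\Lambda_Ly$ works by~\eqref{eq:star}, \eqref{eq:LamK} and~\eqref{eq:y}. In the remaining case $\beta h^4\le1<\sigma h^3$, we take $s:=(\Lambda_Ly)^\circ$. By~\eqref{eq:drop}, the inverse inequality,~\eqref{eq:star} and~\eqref{eq:LamK},
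\[
\|y-s\|_*\lesssim K(y)+h^{-3/2}\|\Lambda_Ly\|_\partial\lesssim K(y)+\sigma^{1/2}\|y\|_\partial\lesssim\|u\|_a .
\]
As $s$ has zero trace and $\beta h^4\le1$, this implies~\eqref{eq:s}. By Lemma~\ref{lem:Pi}, the estimate~\eqref{eq:s} also holds with $\Pi s$ in place of $s$.

\emph{Step 3: The interior and the strip components.} Let $z:=u-\Pi s=v+(y-\Pi s)\in V^p$, and let $r:=Tz\in\Vi$ be given by Lemma~\ref{lem:cut}. From~\eqref{eq:vint} and Step~2, we get
\[
h^{-2}\|r\|_0\lesssim h^{-2}\|z\|_{L^2(\Oh_W)}\lesssim\|u\|_a,\qquad
\beta^{1/2}\|r\|_0\lesssim\|z\|_a\lesssim\|u\|_a .
\]
The spline $z-r$ vanishes on $\Oh_{4W}$, so it lies in $\Vs$. By~\eqref{eq:inv} and the triangle inequality, $\|z-r\|_a\lesssim\|u\|_a$. Thus, $u=\Pi s+r+(z-r)$ is a stable decomposition.

\emph{Step 4: The cost.} The operators $\Pi$ and $M_{\mathrm{int}}^{-1}$ only involve univariate matrices with bandwidth $O(p)$. They are set up in $O(p^2N^{1/d})$ and applied in $O(pN)$ operations. Let $n:=N^{1/d}$. The strip consists of $O(\nu)$ layers of B-splines, where $\nu:=W/h\lesssim p^2n^\theta$. We factorize $\Aa_{\mathrm{str}}$ by nested dissection \cite{George}, using coordinate separators of thickness $p$. For a dyadic size $b$ between $p$ and $n$, the number of index boxes of side $b$ that meet the strip is $O((n/b)^{d-1}\max\{1,\nu/b\})$. Each of them has a front of $O(p\,b^{d-2}\min\{b,\nu\})$ unknowns. The sum of the squares of the front sizes bounds the cost of a solve by $O(p^2(\nu n)^{d-1}\log n)$. The sum of the cubes bounds the cost of the factorization by $O(p^3\nu^2n)$ for $d=2$ and by $O(p^3\nu^3n^3)$ for $d=3$. Since $\theta\le1/3$, the stated bounds follow.
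\end{proof}

\begin{remark}
The estimate passes to the limit $\sigma\to\infty$. There, the correction $FCF^T$ disappears, and one is left with a preconditioner for the problem studied in \cite{ST21}. That paper requires only three bounded derivatives of $\mathbf G$. We need more smoothness because the harmonic functions have to be approximated with order $q+1$.
\end{remark}

\section{Standard multigrid and limited observation}\label{sec:further}

\subsection{Failure of the standard V-cycle}

In this subsection, $p$ is fixed, $q=p$, and the constants may depend on $p$ and on the smoother. Let $\Aa_{p,\ell}$ and $M_\ell$ be the system matrix and the mass matrix on $V^p_\ell$. Consider the symmetric V-cycle in which the smoothing steps on level $\ell$ add up to a correction $u\mapsto u+S_\ell(f-\Aa_{p,\ell}u)$, and $S_0=\Aa_{p,0}^{-1}$. We assume that the $S_\ell$ are symmetric and that, for a fixed $\ell_0$,
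\begin{equation}\label{eq:smo}
0\le S_\ell\le\Aa_{p,\ell}^{-1}\quad\text{for all }\ell,\qquad S_\ell\lesssim h_\ell^4M_\ell^{-1}\quad\text{for }\ell>\ell_0 .
\end{equation}
This covers any fixed number of symmetric Gauss-Seidel steps or suitably damped Jacobi steps. Indeed, for them $S_\ell$ is bounded by a multiple of the inverse diagonal. On a fine level, each univariate factor of a B-spline $\varphi$ is a sum of truncated powers, weighted with its jumps. So, $h_\ell^{-2}\|\varphi\|_0\lesssim J(\varphi)$, and the first inequality of Lemma~\ref{lem:reg}, applied on level $\ell$, gives $h_\ell^{-2}\|\varphi\|_0\lesssim\|\Delta\varphi\|_0$.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:smo}. There are constants $c$ and $k_0$ such that, for all $k\in[k_0,1/(k_0h)]$, the contraction number of the V-cycle in the energy norm is at least
\[
1-c\big(\beta k^{-4}+\sigma k^{-3}+\varepsilon^2+(kh)^{2p-2}\big).
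\]
For small $h$, it is thus at least $1-ch^{4(p-1)/(p+1)}$ if $(\beta,\sigma,\varepsilon)=(1,0,0)$, and at least $1-ch^{6(p-1)/(2p+1)}$ if $(\beta,\sigma,\varepsilon)=(0,1,0)$.
\end{theorem}
\begin{proof}
Let $I-T_\ell$ be the error propagation of the correction on level $\ell$, acting on $V^p$. Then $0\le T_\ell\le I$ with respect to $a(\cdot,\cdot)$. The contraction number is $\|\mathcal E\|_a^2$, where $\mathcal E:=(I-T_0)\cdots(I-T_L)$. For $u\in V^p$, let $e_\ell:=(I-T_{\ell+1})\cdots(I-T_L)u$ and $\Sigma:=\|u\|_a^2-\|\mathcal Eu\|_a^2$. A telescoping sum gives $\Sigma\ge\sum_\ell a(T_\ell e_\ell,e_\ell)$. Hence
\[
\Sigma\le2a(u,u-\mathcal Eu)=2\sum_\ell a(u,T_\ell e_\ell)\le2\Big(\sum_\ell a(T_\ell u,u)\Big)^{1/2}\Sigma^{1/2}.
\]
So, $1-\|\mathcal E\|_a^2\le4\lambda_{\min}(\sum_\ell T_\ell)$. By~\eqref{eq:smo}, the additive preconditioner behind $\sum_\ell T_\ell$ is bounded by a multiple of the one that uses $\Aa_{p,\ell_0}^{-1}$ on level $\ell_0$ and $h_\ell^4M_\ell^{-1}$ on the finer levels. The quadratic form of the inverse of the latter is the minimum of $\|u_{\ell_0}\|_a^2+\sum_{\ell>\ell_0}h_\ell^{-4}\|u_\ell\|_0^2$ over all decompositions of $u$. With~\eqref{eq:ml}, we obtain
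\[
1-\|\mathcal E\|_a^2\lesssim\frac{\|u\|_a^2}{\operatorname{dist}_{H^2}(u,V^p_{\ell_0})^2}\qquad\forall\,u\in V^p\setminus V^p_{\ell_0}.
\]
In the physical coordinates $\xi$, let $v:=e^{k\xi_1}\cos(k\xi_2)/\|e^{k\xi_1}\|_{L^2(\Omega)}$. This function is harmonic, with $\|v\|_j\lesssim k^j$ for $j\le p+1$ and $\|v\|_2\gtrsim k^2$. For $u:=\Lambda_Lv$, we have $\|u-v\|_*\lesssim k^2(kh)^{p-1}$. Using $\|u\|_\partial^2\lesssim\|u\|_0\|u\|_1$, we get
\[
\|u\|_a^2\lesssim\beta+\sigma k+\varepsilon^2k^4+k^4(kh)^{2p-2}.
\]
The inverse inequality on level $\ell_0$ gives $\|u\|_2\lesssim\operatorname{dist}_{H^2}(u,V^p_{\ell_0})+\|u\|_0$. So, the distance is at least a multiple of $k^2$ if $k_0$ is large. The special cases follow with $k=h^{-(p-1)/(p+1)}$ and $k=h^{-(2p-2)/(2p+1)}$.
\end{proof}

\subsection{Limited observation and unique continuation}

Let $O\subset\Omega$ be compact, and let $\mu$ be a nonnegative Borel measure on $O$ with $\mu(O)\le1$. It may describe an observation on a subdomain, on a surface or in finitely many points. Let $\Aa_\mu$ represent $a(u,v)+\int uv\,d\mu$ on $V^p$. For $\beta=\sigma=0$, this is the matrix of the least squares problem
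\[
\min_{u\in V^p}\ \|\Delta u-f\|_{L^2(\Omega)}^2+\|u-u_{\mathrm{obs}}\|_{L^2(\mu)}^2+\varepsilon^2\|u\|_{H^2(\Omega)}^2 ,
\]
in which no boundary data are available. Assumption~\eqref{eq:ass} then reads $h^m\le\varepsilon\le1$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, there is an explicit matrix $Y$ with $n_\mu=O((1+L)^{d-1})$ columns such that
\[
B_\mu:=B_p-B_pY(I+Y^TB_pY)^{-1}Y^TB_p
\]
satisfies $B_\mu\eqsim\Aa_\mu^{-1}$. The constants may depend on $O$, but not on $\mu$. Once $Y$ is assembled, the additional setup consists of $n_\mu$ applications of $B_p$ and $O(n_\mu^2N)$ operations. An application of $B_\mu$ consists of one application of $B_p$ and $O(n_\mu N)$ operations.
\end{corollary}
\begin{proof}
Partition $O$ into finitely many Borel sets, each contained in a ball whose fourfold enlargement lies in $\Omega$. Let $\mathcal P$ be the space of functions that are harmonic polynomials of degree at most $mL$ on each of these sets. Its dimension is $O((1+L)^{d-1})$. Let $P$ be the $L^2(\mu)$-orthogonal projector onto $\mathcal P$.

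Let $u\in V^p$. On each ball, the truncated expansion of $u_H$ into homogeneous harmonic polynomials has a uniform error of at most $c\,2^{-mL}\|u_H\|_0=ch^m\|u_H\|_0$. Since $d\le3$, we also have $\|u_D\|_{L^\infty}\lesssim\|u_D\|_2$. With~\eqref{eq:split} and~\eqref{eq:L2}, we obtain
\[
\|u-Pu\|_{L^2(\mu)}\lesssim\|u_D\|_2+h^m\|u_H\|_0\lesssim\|u\|_a .
\]
Hence $\|u\|_a^2+\|u\|_{L^2(\mu)}^2\eqsim\|u\|_a^2+\|Pu\|_{L^2(\mu)}^2$. Let $Y$ contain the $L^2(\mu)$-products of the B-splines with an orthonormal basis of $\mathcal P$ in $L^2(\mu)$. Then Theorem~\ref{thm:main} gives $\Aa_\mu\eqsim\Aa_p+YY^T\eqsim B_p^{-1}+YY^T$. By the Woodbury formula, $B_\mu$ is the inverse of the last matrix. The cost bounds follow by storing $B_pY$ and factorizing $I+Y^TB_pY$.
\end{proof}

\end{document}
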